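# The Worst-Case Iteration Count of Conjugate Gradients with an Optimal Spectral Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the preconditioned conjugate gradient method can need on a symmetric positive-definite system of order $n$ when a spectral preconditioner moves $k$ eigenvalues, chosen optimally for the right-hand side and the iteration budget. Arithmetic and eigenpairs are exact, and $\varepsilon$ is the target relative error in energy norm.

Suppose that the fraction of eigenvalues left unchanged is a fixed rational $r/q\in(0,1)$ in lowest terms. Over matrices of condition number at most $\kappa$, the worst case has exact order
$$\kappa^{r/(2q)}(\log\kappa)^{(r-1)/q}\log(1/\varepsilon)$$
for large $\kappa$, $\varepsilon\le1/\log\kappa$ and sufficiently large $n$. If only extreme eigenvalues may be moved, the order remains $\sqrt\kappa\log(1/\varepsilon)$ whenever $r/q>1/2$.

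Over matrices $A\succeq I$ with $\det A\le\Delta^k$, the exact order is $\Delta^{1/4}\sqrt{\log\Delta}\,\log(1/\varepsilon)$, against $\Delta^{1/2}\log(1/\varepsilon)$ with extreme eigenvalues. This holds for large $\Delta$, $\varepsilon\le(\log\Delta)^{-2}$, sufficiently large $k$ and every $n\ge4k$. In both classes, the optimal order is achieved by opening at most one gap in the spectrum, without knowing the right-hand side or the budget.

## 1. Introduction

Let $Ax=b$ be a symmetric positive-definite (SPD) system solved by the conjugate gradient (CG) method [10]. A spectral preconditioner [8, 9] uses $k$ eigenpairs of $A$ to move $k$ eigenvalues and keeps the others in place. Deflation [14] removes those eigenvalues instead. In both cases it is customary to take them from the ends of the spectrum.

Diouane, Gürol, Mouhtal and Orban [4] characterize the spectral preconditioner $F^*$ that minimizes the error in energy norm after a prescribed number of iterations. It is built from a set of $k$ eigenvalues that depends on $A$, on the initial residual and on the budget. Their convergence estimate for $F^*$ is the Chebyshev bound for the smallest condition number left after removing $k$ eigenvalues [4, Lemma 3.6]. This estimate leads them to recommend extreme eigenvalues. Later work treats perturbed matrices [5] and rounding errors [6], with preconditioners built from the largest eigenvalues.

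We ask how far that estimate can be improved, and answer up to constant factors on two classes of matrices. The first class is defined by the condition number, with $k$ proportional to $n$. The second is defined by the determinant and allows $k\ll n$. The upper bounds hold for every system in the class. The lower bounds match them when the class parameter and the rank are large and the tolerance is small; in the first class, exact matching also requires a rational proportion $k/n$. In the second class, the worst case with extreme eigenvalues is nearly the square of the optimal one, per digit of accuracy.

The closest earlier results concern a spectrum contained in a prescribed union of intervals. Products of Chebyshev polynomials for two intervals go back at least to Axelsson [1], and our upper bounds use them. Kelner et al. [12, Theorems 1.6 and 1.7] give upper and lower bounds for a fixed number of intervals. Their lower bound requires every interval to have condition number at least two, and it loses a constant factor at each short gap.

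Here the retained eigenvalues are chosen after the system is known, and they may form any number of arbitrarily thin groups. We therefore prove a lower bound with no loss in the number of groups. It rests on Carleman's differential inequality [3, 7], and its leading factor is a polynomial counterpart of Beurling's estimate of harmonic measure by logarithmic length [2, 7]. Our main contribution is the solution of the resulting minimax problems over systems and selections.

Section 2 fixes the setting and recalls the two-interval estimate. Section 3 gives the lower bound on the degree of residual polynomials. The main results are in Section 4 and are discussed in Section 5. Section 6 concludes, and Appendix A contains the proofs.

## Notation

We write $A=S\Lambda S^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, orthonormal eigenvectors $s_i$, and $\kappa(A)=\lambda_1/\lambda_n$. Eigenvalues are counted with multiplicity. The solution is $x^*$, the initial residual is $r_0=b-Ax_0\ne0$, and $\|x\|_A^2=x^\top Ax$. The set $\mathbb P_\ell(0)$ consists of the real polynomials $p$ with $\deg p\le\ell$ and $p(0)=1$.

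The symbol $|\cdot|$ denotes cardinality for index sets and Lebesgue measure for subsets of $\mathbb R$, and $\mathbf 1_K$ is the indicator function of $K$. Logarithms are natural. Throughout, $0\le k<n$, $0<\varepsilon\le1/2$, and arithmetic is exact.

## 2. Background

### 2.1. Spectral preconditioners and iteration counts

A *selection* is a set $\pi\subset\{1,\dots,n\}$ with $|\pi|=k$. Its complement $\bar\pi$ indexes the *retained* eigenvalues. A selection is *extreme* if $\bar\pi$ consists of consecutive indices. This covers the three practical cases of [4]: the largest eigenvalues, the smallest ones, or some of each.

A spectral preconditioner on $\pi$ has the form
$$F=I_n+\sum_{i\in\pi}d_i\,s_is_i^\top,\qquad d_i>-1.$$
The choice $d_i=\theta/\lambda_i-1$ gives the scaled preconditioner $F(\theta,\pi)$ of [4], which sends all selected eigenvalues to $\theta>0$. Set $d_i=0$ for $i\in\bar\pi$, and let
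$$\zeta_i=\frac{(s_i^\top r_0)^2}{\lambda_i\|x^*-x_0\|_A^2},\qquad\text{so that}\qquad\sum_{i=1}^n\zeta_i=1.$$
The preconditioned CG (PCG) iterates satisfy [4, Theorem 3.1]
$$\frac{\|x^*-\hat x_\ell(F)\|_A^2}{\|x^*-x_0\|_A^2}=\min_{p\in\mathbb P_\ell(0)}\sum_{i=1}^n\zeta_i\,p\big((1+d_i)\lambda_i\big)^2.\tag{2.1}$$

Let $N_\pi\ge1$ be the least $\ell$ for which some spectral preconditioner on $\pi$ makes (2.1) at most $\varepsilon^2$. Define
$$N^*=\min_\pi N_\pi,\qquad N^{\rm ext}=\min_{\pi\text{ extreme}}N_\pi.$$
Thus $N^*$ is the smallest budget with which $F^*$ reaches the tolerance. The number $N^{\rm ext}$ is a lower bound for every practical variant in [4], whatever its scaling parameter.

We use two consequences of (2.1). First, if $\ell=N_\pi$, then some $p\in\mathbb P_\ell(0)$ satisfies
$$\sum_{i\in\bar\pi}\zeta_i\,p(\lambda_i)^2\le\varepsilon^2.\tag{2.2}$$
Second, if some $p\in\mathbb P_\ell(0)$ satisfies
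$$|p(\lambda_i)|\le\varepsilon\quad\text{for all }i\in\bar\pi,\tag{2.3}$$
and $\theta$ is any retained eigenvalue, then PCG with $F(\theta,\pi)$ reaches the tolerance within $\ell$ iterations for every $r_0$.

### 2.2. Convergence on one or two intervals

The following lemma restates classical estimates [1] with explicit constants.

**Lemma 2.1.** *Let $I_j=[a_j,\kappa_ja_j]$ for $j=1,2$, where $a_j>0$, $\kappa_j\ge1$ and $\kappa_1a_1\le a_2$.*

*(i) If $I_1$ contains at least $n-k$ eigenvalues, then $N^{\rm ext}\le\sqrt{\kappa_1}\log(2/\varepsilon)$.*

*(ii) If $I_1\cup I_2$ contains at least $n-k$ eigenvalues, then*
$$N^*\le\sqrt{\kappa_1\kappa_2}\,\Big(2+\log\frac{\kappa_2a_2}{a_1}\Big)\log\frac2\varepsilon.$$

*In each case, one preconditioner $F(\theta,\pi)$ achieves the bound for all $r_0$ and $\varepsilon$.*

An empty stretch of spectrum thus costs only a logarithmic factor. Emptying an interior stretch can therefore be useful even though it leaves the condition number unchanged.

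## 3. A lower bound for every selection

### 3.1. The degree of a residual polynomial

The next theorem bounds the degree of $p$ in terms of the set where $p$ is small, measured on a logarithmic scale.

**Theorem 3.1.** *Let $p\in\mathbb P_\ell(0)$ and $0<\delta<1$. Let $K$ be a finite union of bounded intervals such that $|p(e^t)|\le\delta$ for all $t\in K$. Let $J_0,\dots,J_h$, $h\ge0$, be compact intervals with disjoint interiors, ordered from left to right, with $|K\cap J_j|\ge1$ for every $j$. Let $g_j$ be the measure of the set of points between $J_{j-1}$ and $J_j$ that are not in $K$. Then*
$$\ell\ \ge\ \frac17\,e^{|K|/2}\,\prod_{j=1}^h\Big(1+\frac{g_j}7\Big)\,\log\frac1\delta.\tag{3.1}$$

The case $h=0$ applies whenever $|K|\ge1$. It already gives a converse to the estimate of [4] for an individual matrix. The condition number in that estimate is the smallest product of $n-k-1$ *consecutive* ratios $\lambda_i/\lambda_{i+1}$. Let $\kappa_{[j]}$ be the product of the $j$ smallest such ratios, consecutive or not.

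**Corollary 3.2.** *Let $\zeta_i=1/n$ for all $i$, let $\varepsilon\le1/(2n)$, and put $\ell=N^*$. If $\ell<n-k$ and $\kappa_{[n-k-\ell]}\ge e$, then*
$$\ell\ge\frac1{14}\sqrt{\kappa_{[n-k-\ell]}}\,\log\frac2\varepsilon.$$

### 3.2. Systems with a prescribed spectral profile

A *profile* is a continuous, strictly increasing, piecewise $C^1$ function $\xi$ on $[0,1]$ with $\xi(0)=0$. Its *model system* of order $n$ is
$$A=\operatorname{diag}\big(e^{\xi(i/n)}\big)_{i=1}^n,\qquad b=A^{1/2}[1,\dots,1]^\top,\qquad x_0=0.$$
This system has $\zeta_i=1/n$ for all $i$, and
$$A\succeq I_n,\qquad\kappa(A)\le e^{\xi(1)},\qquad\log\det A\le n\int_0^1\xi(u)\,du+\xi(1).\tag{3.2}$$

The following lemma turns convergence on a model system into the hypothesis of Theorem 3.1.

**Lemma 3.3.** *Consider a model system and a selection $\pi$, and put $\ell=N_\pi$. There are $p\in\mathbb P_\ell(0)$ and a finite union of intervals $U\subset[0,1]$ such that*
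$$|p(e^t)|\le\sqrt\varepsilon\ \text{ for }t\in\xi(U),\qquad|U|\ge1-\frac kn-\varepsilon-\frac{2\ell}n.$$
*If $\pi$ is extreme, then $U$ lies in a subinterval of $[0,1]$ of length $1-k/n$.*

## 4. Worst-case iteration counts

### 4.1. Matrices with bounded condition number

Fix the retained fraction $\beta\in(0,1)$. In this subsection $k=\lfloor(1-\beta)n\rfloor$, $m=\lfloor1/\beta\rfloor$, and
$$\gamma(\beta)=\begin{cases}\beta-1/q,&\text{if }\beta=r/q\text{ in lowest terms},\\ \beta,&\text{if }\beta\text{ is irrational}.\end{cases}$$

**Theorem 4.1.** *Every system with $\kappa(A)\le\kappa$ satisfies*
$$N^*\le\kappa^{\beta/2}(2+\log\kappa)^{\gamma(\beta)}\log\frac2\varepsilon,\qquad N^{\rm ext}\le\kappa^{1/(2m)}\log\frac2\varepsilon.$$
*Each bound is achieved by a preconditioner $F(\theta,\pi)$ that depends on neither $r_0$ nor $\varepsilon$.*

To obtain the first bound, we arrange the eigenvalue indices on a circle and retain an arc. This amounts to moving either extreme eigenvalues or one interior block. The next theorem shows that no other selection does better in order of magnitude when $\beta$ is rational, even with knowledge of $r_0$.

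**Theorem 4.2.** *Let $\gamma=\gamma(\beta)$ if $\beta$ is rational, and let $\gamma<\beta$ be arbitrary otherwise. There are $c>0$ and $\kappa_0$, depending only on $\beta$ and $\gamma$, such that the following hold for all $\kappa\ge\kappa_0$, all $\varepsilon\le1/\log\kappa$ and all $n$.*

*(i) Some system of order $n$ with $\kappa(A)\le\kappa$ has*
$$N^*\ge\min\Big\{\frac n{\log\kappa},\ c\,\kappa^{\beta/2}(\log\kappa)^{\gamma}\log\frac1\varepsilon\Big\}.$$

*(ii) Some system of order $n$ with $\kappa(A)\le\kappa$ has*
$$N^{\rm ext}\ge\min\Big\{\frac n{\log\kappa},\ c\,\kappa^{1/(2m)}\log\frac1\varepsilon\Big\}.$$

A term depending on $n$ is unavoidable, since (2.3) gives $N^{\rm ext}\le n-k$. Combining the two theorems yields the exact orders.

**Corollary 4.3.** *Let $\beta=r/q$ be in lowest terms, $\kappa\ge\kappa_0$, $\varepsilon\le1/\log\kappa$ and $n\ge\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon)$. Over systems of order $n$ with $\kappa(A)\le\kappa$,*
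$$\sup N^*=\Theta\Big(\kappa^{\frac r{2q}}(\log\kappa)^{\frac{r-1}q}\log\frac1\varepsilon\Big),\qquad\sup N^{\rm ext}=\Theta\Big(\kappa^{\frac1{2m}}\log\frac1\varepsilon\Big),$$
*with constants depending only on $\beta$.*

### 4.2. Matrices with bounded determinant

We now assume $A\succeq I_n$ and bound $\det A$. Determinants also enter CG estimates through Kaporin's condition number [11]. The present class is natural in data assimilation, where $A$ is the identity plus a positive semidefinite matrix and $\frac12\log\det A$ is the information content of the observations [13]. Unit eigenvalues do not affect the determinant, so $n$ may be arbitrarily large compared with $k$.

**Theorem 4.4.** *Let $k\ge1$ and $\Delta\ge1$. Every system with $A\succeq I_n$ and $\det A\le\Delta^k$ satisfies*
$$N^*\le\Delta^{1/4}\sqrt{2+\log\Delta}\,\log\frac2\varepsilon,\qquad N^{\rm ext}\le\Delta^{1/2}\log\frac2\varepsilon.$$
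*Let $j\in\{1,\dots,k\}$ minimize $\lambda_j\lambda_{2k+2-j}$, with $\lambda_i=1$ for $i>n$. The first bound is achieved, for all $r_0$ and $\varepsilon$ at once, by moving the eigenvalues indexed by one of the two sets*
$$\{1,\dots,k\},\qquad\{1,\dots,j-1\}\cup\{k+1,\dots,2k+1-j\}.$$
*Indices above $n$ are replaced by arbitrary unused ones.*

Both bounds are sharp, including the square root of the logarithm.

**Theorem 4.5.** *There are absolute constants $c>0$ and $\Delta_0$ such that the following hold for all $\Delta\ge\Delta_0$, $\varepsilon\le(\log\Delta)^{-2}$, $k\ge1$ and $n\ge4k$.*

*(i) Some system of order $n$ with $A\succeq I_n$ and $\det A\le\Delta^k$ has*
$$N^*\ge\min\Big\{\frac k{\log^2\Delta},\ c\,\Delta^{1/4}\sqrt{\log\Delta}\,\log\frac1\varepsilon\Big\}.$$

*(ii) Some system in the same class has*
$$N^{\rm ext}\ge\min\Big\{\frac k{\log^2\Delta},\ c\,\Delta^{1/2}\log\frac1\varepsilon\Big\}.$$

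Theorems 4.4 and 4.5 give the following result.

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, let $k\ge\Delta^{1/2}\log^2\Delta\,\log(1/\varepsilon)$. Over this class, with absolute constants,*
$$\sup N^*=\Theta\Big(\Delta^{1/4}\sqrt{\log\Delta}\,\log\frac1\varepsilon\Big),\qquad\sup N^{\rm ext}=\Theta\Big(\Delta^{1/2}\log\frac1\varepsilon\Big).$$
*Moreover, the system of Theorem 4.5(ii) has $N^{\rm ext}/N^*=\Omega(\Delta^{1/4}/\sqrt{\log\Delta})$.*

## 5. Discussion

Table 1 lists some cases of Corollaries 4.3 and 4.6.

| Class | Best extreme selection | Optimal selection |
|---|---|---|
| $\kappa(A)\le\kappa$, $k/n=1/10$ | $\kappa^{1/2}$ | $\kappa^{9/20}(\log\kappa)^{4/5}$ |
| $\kappa(A)\le\kappa$, $k/n=1/3$ | $\kappa^{1/2}$ | $\kappa^{1/3}(\log\kappa)^{1/3}$ |
| $\kappa(A)\le\kappa$, $k/n=2/5$ | $\kappa^{1/2}$ | $\kappa^{3/10}(\log\kappa)^{2/5}$ |
| $\kappa(A)\le\kappa$, $k/n=1/2$ | $\kappa^{1/4}$ | $\kappa^{1/4}$ |
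| $\kappa(A)\le\kappa$, $k/n=3/5$ | $\kappa^{1/4}$ | $\kappa^{1/5}(\log\kappa)^{1/5}$ |
| $A\succeq I_n$, $\det A\le\Delta^k$ | $\Delta^{1/2}$ | $\Delta^{1/4}(\log\Delta)^{1/2}$ |

*Table 1. Worst-case orders under the assumptions of the corollaries, omitting the factor $\log(1/\varepsilon)$.*

In the first class, extreme selections have the optimal worst-case order exactly when $1/\beta$ is an integer. The exponent $\gamma(\beta)$ is $\beta$ minus Thomae's function, so it is discontinuous at every rational. This is compatible with monotonicity in $k$, because the constants in Theorem 4.2 depend on $\beta$.

Corollary 3.2 identifies spectra for which extreme eigenvalues remain a good choice. Suppose that the ratios $\lambda_i/\lambda_{i+1}$ are monotone, or first decrease and then increase. Examples are $\lambda_i=i^{-a}$ and $\lambda_i=1+Ce^{-ai}$ with $a,C>0$. The smallest ratios can then be taken consecutive. Under the assumptions of Corollary 3.2, Lemma 2.1(i) shows that an extreme selection of size $k+N^*-1$ needs at most $14N^*$ iterations.

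The separations in Table 1 concern ranks larger than the iteration count. They do not include the cost of computing eigenpairs, which is usually higher in the interior of the spectrum.

## 6. Conclusion and perspectives

In the ranges of Corollaries 4.3 and 4.6, the worst-case iteration count of the optimal spectral preconditioner of [4] is now known up to constant factors. The estimate based on extreme eigenvalues can be improved by a power of $\Delta$, and by a power of $\kappa$ unless $1/\beta$ is an integer. A single interior gap delivers the whole improvement. Further gaps, several cluster positions, and knowledge of the right-hand side or the budget change the worst case by at most a constant factor.

Two questions remain. The exact order is open when $n$ or $k$ is comparable to the iteration count. It is also open how much of the gain from an interior gap survives with approximate eigenvectors.

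## Appendix A. Proofs

### Proof of Lemma 2.1

Consider an interval $[a,\kappa a]$. The scaled Chebyshev polynomial in $\mathbb P_\ell(0)$, $\ell\ge1$, has its roots in this interval and modulus at most $2e^{-2\ell/\sqrt\kappa}$ there. For $\kappa=1$ we use $(1-\lambda/a)^\ell$. Hence, for $T\ge1$, the bound $2e^{-T}$ is obtained with degree $\lceil\sqrt\kappa\,T/2\rceil\le\sqrt\kappa\,T$.

Put $E=\log(2/\varepsilon)\ge1$. Taking $T=E$ on $I_1$ gives a polynomial $p_1$ of degree $\ell_1\le\sqrt{\kappa_1}E$ with $|p_1|\le\varepsilon$ on $I_1$. The eigenvalues in $I_1$ have consecutive indices, so (2.3) proves (i).

For (ii), put $Q=\log(\kappa_2a_2/a_1)$. Each linear factor of $p_1$ has modulus at most $e^Q$ on $I_2$. Take $p_2$ on $I_2$ with $T=E+\ell_1Q$. Then $|p_1p_2|\le\varepsilon$ on $I_2$. The same bound holds on $I_1$, where $|p_2|\le1$. Finally,
$$\deg(p_1p_2)\le\sqrt{\kappa_1}E+\sqrt{\kappa_2}(E+\ell_1Q)\le\sqrt{\kappa_1\kappa_2}\,(2+Q)E,$$
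and (2.3) applies. ∎

### Proof of Theorem 3.1

*Step 1: Carleman's inequality.* Fix $0<H<\log(1/\delta)$. Choose a smooth convex function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\chi'\le1$ and $\chi(\log(1/\delta))\ge H$. On $\mathbb C$, define
$$V(z)=\chi\big(\log(|p(z)|/\delta)\big),$$
with $V=0$ at the roots of $p$. The function $V$ vanishes near those roots, and $\log|p|$ is harmonic elsewhere. Hence $V$ is smooth, nonnegative and subharmonic.

Put $v(t,\psi)=V(e^{t+\mathrm i\psi})$, so that $v_{tt}+v_{\psi\psi}\ge0$. Write $\langle\cdot\rangle$ for the mean over $\psi\in[0,2\pi]$, and let $\varphi(t)=\langle v^2\rangle^{1/2}$. By subharmonicity,
$$\varphi\ge\langle v\rangle\ge V(0)\ge H,$$
so $\varphi$ is smooth. Since $\varphi\varphi'=\langle vv_t\rangle$, the Cauchy–Schwarz inequality gives $(\varphi')^2\le\langle v_t^2\rangle$. Differentiating again and integrating by parts in $\psi$,
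$$\varphi\varphi''=\langle v_t^2\rangle-(\varphi')^2+\langle vv_{tt}\rangle\ge-\langle vv_{\psi\psi}\rangle=\langle v_\psi^2\rangle.$$

For $t\in K$ we have $v(t,0)=v(t,2\pi)=0$. Wirtinger's inequality on an interval of length $2\pi$ then gives $\langle v_\psi^2\rangle\ge\varphi^2/4$. Therefore
$$\varphi''\ge\tfrac14\mathbf 1_K\,\varphi.\tag{A.1}$$
In particular, $\varphi$ is convex. It is bounded as $t\to-\infty$ and is at most $\ell t+O(1)$ as $t\to+\infty$. It follows that $0\le\varphi'\le\ell$.

*Step 2: a comparison system.* Let $G$ be the set of points outside $K$ that lie between two consecutive intervals $J_j$. Take $t_*$ to the left of $K$ and $J_0$. For $t\ge t_*$, let $(y,w)$ solve
$$y(t)=H+\int_{t_*}^t\mathbf 1_{K\cup G}\,w,\qquad w(t)=\frac14\int_{t_*}^t\mathbf 1_K\,y.\tag{A.2}$$
By Step 1, the pair $(\varphi,\varphi')$ satisfies (A.2) with $\ge$ in place of both equalities. By induction, the Picard iterates for (A.2) started from zero are nonnegative and bounded above by $(\varphi,\varphi')$. They converge to $(y,w)$, so $0\le w\le\ell$.

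*Step 3: growth of the solution.* Set $Z=y+2w$ and $Y=y-2w$. Except at finitely many points,
$$Z'=\tfrac12\mathbf 1_KZ+\mathbf 1_Gw,\qquad Y'=-\tfrac12\mathbf 1_KY+\mathbf 1_Gw.$$
Since $Y(t_*)=H$ and $w\ge0$, we have $0<Y\le Z$.

Across $J_j$, the ratio $Y/Z$ is multiplied by $e^{-|K\cap J_j|}\le e^{-1}$. At the right endpoint $t_j$ of $J_j$, this gives
$$w(t_j)=\frac{Z(t_j)-Y(t_j)}4\ge\frac{1-e^{-1}}4Z(t_j)\ge\frac{Z(t_j)}7.\tag{A.3}$$

Let $\tilde w,\tilde Y,\tilde Z$ be $w,Y,Z$ multiplied by $\exp(-|K\cap(-\infty,t]|/2)$. Then
$$\tilde w'=\tfrac14\mathbf 1_K\tilde Y\ge0,\qquad\tilde Z'=\mathbf 1_G\tilde w.$$
Thus $\tilde Z(t_0)=H$ and, by (A.3),
$$\tilde Z(t_j)\ge\tilde Z(t_{j-1})+g_j\tilde w(t_{j-1})\ge(1+g_j/7)\,\tilde Z(t_{j-1}).$$
For $t$ to the right of $K$ and $J_h$, we conclude that
$$\ell\ge w(t)\ge e^{|K|/2}\tilde w(t_h)\ge\frac H7\,e^{|K|/2}\prod_{j=1}^h(1+g_j/7).$$
Letting $H$ tend to $\log(1/\delta)$ proves (3.1). ∎

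### Proof of Corollary 3.2

Put $\delta=\sqrt{\varepsilon/2}$. The polynomial in (2.2) satisfies $|p(\lambda_i)|\le\varepsilon\sqrt n\le\delta<1$ at $n-k$ eigenvalues, so it is not constant.

Each component of $\{\lambda\in\mathbb R:|p(\lambda)|\le\delta\}$ is compact and contains at least two roots of $p^2-\delta^2$, counted with multiplicity. Hence there are at most $\ell$ components. A component that contains $j\ge1$ eigenvalues contains $j-1$ of the intervals $[\lambda_{i+1},\lambda_i]$. Thus $|p|\le\delta$ on at least $n-k-\ell$ of these intervals.

Let $K$ be the image of their union under the logarithm. Then $|K|\ge\log\kappa_{[n-k-\ell]}\ge1$, and Theorem 3.1 with $h=0$ gives the result. ∎

### Proof of Lemma 3.3

Take $p$ from (2.2). Associate the cell $((i-1)/n,i/n]$ with the eigenvalue $e^{\xi(i/n)}$, and start from the $n-k$ cells of the retained eigenvalues.

Discard the cells whose eigenvalue satisfies $p^2\ge\varepsilon$. By (2.2), there are at most $\varepsilon n$ of them. Next, discard the cells that contain a point $u$ with $p(e^{\xi(u)})^2=\varepsilon$. There are at most $2\ell$ of these, because $p^2-\varepsilon$ is a nonzero polynomial and $\xi$ is injective.

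By continuity, $p(e^{\xi(u)})^2<\varepsilon$ throughout each remaining cell. Let $U$ be their union. If $\pi$ is extreme, the cells we started from form an interval of length $1-k/n$. ∎

### Proof of Theorem 4.1

Put $E=\log(2/\varepsilon)$ and $L=\log\kappa(A)$. Define a nondecreasing step function by $X(0)=\log\lambda_n$ and
$$X(u)=\log\lambda_{n+1-i}\quad\text{for }u\in\big((i-1)/n,\,i/n\big].$$
Extend it to $[0,2]$ by $X(1+u)=X(u)+L$. A set $U\subset[0,1]$ of measure $\beta$ meets at least $\lceil\beta n\rceil=n-k$ cells. So at least $n-k$ eigenvalues have their logarithms in $X(U)$.

For $a\in[0,1)$, take $U=[a,a+\beta]$ if $a\le1-\beta$, and $U=[0,a+\beta-1]\cup[a,1]$ otherwise. Lemma 2.1 gives
$$\log\frac{N^*}E\le\frac{X(a+\beta)-X(a)}2+\mathbf 1_{(1-\beta,1)}(a)\log(2+L).\tag{A.4}$$

We first average over $a\in[0,1)$. The indicator has mean $\beta$, and
$$\int_0^1\big(X(a+\beta)-X(a)\big)\,da=\int_0^\beta\big(X(1+u)-X(u)\big)\,du=\beta L.$$
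This proves the first bound with logarithmic exponent $\beta$.

If $\beta=r/q$, we average instead over $a\in\{0,1/q,\dots,(q-1)/q\}$. The increments of $X$ again have mean
$$\frac1q\sum_{j=0}^{r-1}\big(X(1+j/q)-X(j/q)\big)=\beta L,$$
and the indicator equals one at exactly $r-1$ points. This gives the exponent $(r-1)/q$.

For the second bound, the increments of $X$ over the $m$ intervals $[(j-1)\beta,j\beta]$, $1\le j\le m$, sum to at most $L$. One of them is at most $L/m$, and Lemma 2.1(i) applies. In every case, the choice of $U$ involves neither $r_0$ nor $\varepsilon$. ∎

### Proof of Theorem 4.2

Put $L=\log\kappa$, and assume that $L$ is sufficiently large in terms of $\beta$ and $\gamma$. In each part we choose a profile with $\xi(1)=L$ and use its model system, so that $\kappa(A)\le\kappa$.

Let $\ell$ be the iteration count to be bounded. We may assume $\ell<n/L$. Lemma 3.3 then gives a set $U$ with
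$$|U|\ge1-k/n-3/L\ge\beta-3/L.\tag{A.5}$$
We apply Theorem 3.1 with $K=\xi(U)$ and $\delta=\sqrt\varepsilon$. Note that $|K|=\int_U\xi'$.

*Part (i): the profile.* For an integer $M\ge1$, write $M\beta=h+\rho$ with $h$ an integer and $0<\rho\le1$. Choose $M$ so that $\beta-\rho\ge\gamma$. If $\beta=r/q$, take $Mr\equiv1\pmod q$, which gives $\rho=1/q$. If $\beta$ is irrational, such an $M$ exists because the multiples of $\beta$ are dense modulo one.

Set $\omega=\rho/(2M^2)$. Define the *blocks* and the *ramps*
$$B_j=\Big[\frac{j-1}M,\frac jM-\omega\Big]\quad(1\le j\le M),\qquad R_j=\Big[\frac jM-\omega,\frac jM\Big]\quad(1\le j<M).$$
With $L'=L-2(M-1)\log L\in[L/2,L]$, take
$$\xi'=L'+\frac{2\log L}\omega\sum_{j=1}^{M-1}\mathbf 1_{R_j}.$$

*Part (i): the estimate.* Call a block *occupied* if it meets $U$ in measure at least $\omega/2$. If at most $h$ blocks were occupied, then
$$|U|\le\frac hM+\frac{3M\omega}2=\beta-\frac\rho{4M},$$
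which contradicts (A.5) for large $L$. So we can choose $h+1$ occupied blocks. Let $J_0,\dots,J_h$ be their images under $\xi$, in increasing order. Then $|K\cap J_j|\ge L'\omega/2\ge1$.

For $1\le j\le h$, choose a ramp whose image lies between $J_{j-1}$ and $J_j$. Let $f_j\in[0,1]$ be the fraction of this ramp that is outside $U$. Then
$$\frac{|K|}2\ge\frac{L'|U|}2+\sum_{j=1}^h(1-f_j)\log L,\qquad g_j\ge\frac{L\omega f_j}2.$$
The inequality $1+fx\ge(1+x)^f\ge x^f$ holds for $x>0$ and $0\le f\le1$. Since $\omega<14$, it gives
$$L^{1-f_j}\Big(1+\frac{g_j}7\Big)\ge L^{1-f_j}\Big(\frac{L\omega}{14}\Big)^{f_j}\ge\frac{L\omega}{14}.$$
So each chosen ramp contributes a factor of order $L$ to (3.1), whatever fraction of it is retained. Therefore
$$\ell\ge\frac1{14}\,e^{(\beta L'-3)/2}\Big(\frac{L\omega}{14}\Big)^h\log\frac1\varepsilon=c\,\kappa^{\beta/2}L^{\,h-\beta(M-1)}\log\frac1\varepsilon,$$
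where $c=e^{-3/2}(\omega/14)^h/14$. Finally, $h-\beta(M-1)=\beta-\rho\ge\gamma$.

*Part (ii).* We have $1/(m+1)<\beta\le1/m$. Set $\omega=\frac12\big(\beta-\frac1{m+1}\big)$ and
$$R_j=\Big[\frac j{m+1},\frac j{m+1}+\omega\Big]\quad(1\le j\le m),\qquad\xi'=1+\frac{L-1}{m\omega}\sum_{j=1}^m\mathbf 1_{R_j}.$$
These ramps are disjoint subsets of $[0,1]$. Every interval $[a,a+\beta]\subset[0,1]$ contains one of them, namely the first with $j/(m+1)\ge a$.

By Lemma 3.3 and (A.5), the set $U$ covers an interval of length at least $\beta$, apart from a set of measure at most $3/L$. Hence
$$|K|\ge\frac{L-1}{m\omega}\Big(\omega-\frac3L\Big)\ge\frac Lm-\frac{1+3/\omega}m\ge1.$$
Theorem 3.1 with $h=0$ completes the proof. ∎

### Proof of Theorem 4.4

Put $E=\log(2/\varepsilon)$. The first selection retains eigenvalues in $[1,\lambda_{k+1}]$. By Lemma 2.1(i), it needs at most $C_0E$ iterations, where $C_0=\sqrt{\lambda_{k+1}}$. Since $\lambda_{k+1}^k\le\det A$, this proves the bound on $N^{\rm ext}$.

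The second selection retains eigenvalues in $[1,\lambda_{2k+2-j}]\cup[\lambda_k,\lambda_j]$. By Lemma 2.1(ii), it needs at most $C_1E$ iterations, where
$$C_1=\sqrt{\lambda_j\lambda_{2k+2-j}/\lambda_k}\,(2+\log\lambda_j).$$

The $k$ index pairs $\{i,2k+2-i\}$, $1\le i\le k$, are disjoint, and all eigenvalues are at least one. So the product of the numbers $\lambda_i\lambda_{2k+2-i}$ is at most $\Delta^k$. The choice of $j$ gives $\lambda_j\lambda_{2k+2-j}\le\Delta$, and hence $\lambda_j\le\Delta$. Using $\lambda_{k+1}\le\lambda_k$, we obtain
$$\min\{C_0,C_1\}^2\le C_0C_1\le\sqrt\Delta\,(2+\log\Delta).\qquad∎$$

### Proof of Theorem 4.5

It suffices to treat $n=4k$. For larger $n$, we append unit eigenvalues at the bottom of the spectrum, with zero residual components. This changes neither the determinant nor (2.1). Every selection for the larger system restricts to a subset of a selection for the original one, and the same holds for extreme selections.

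Put $L=\log\Delta$ and $L'=L-17$, with $L$ sufficiently large. If $k\le L^2$, both claims hold for $A=I_n$. So let $k>L^2$, and assume that the count $\ell$ to be bounded is less than $k/L^2$. For any model system, Lemma 3.3 then gives
$$|U|\ge3/4-2/L^2.\tag{A.6}$$
As before, we take $K=\xi(U)$ and $\delta=\sqrt\varepsilon$.

*Part (i): the profile.* Put $\tau=L^{-1/2}$ and $\nu(u)=|u-3/4|+\tau$. Define
$$\xi(u)=\begin{cases}8u,&0\le u\le1/2,\\[2pt] 4+L'(2u-1)+2\log\dfrac{\nu(1/2)}{\nu(u)},&1/2\le u\le1.\end{cases}$$
Let $I_-=[1/2,3/4]$ and $I_+=[3/4,1]$. Then $\xi'=2L'+2/\nu$ on $I_-$ and $\xi'=2L'-2/\nu$ on $I_+$. On both intervals, $\xi'\ge2L'-2\sqrt L\ge L$, so $\xi$ is a profile. Moreover,
$$\int_0^1\xi(u)\,du\le3+\frac{L'}4+4\int_0^{1/4}\log\frac1{4x}\,dx=4+\frac{L'}4,\qquad\xi(1)=4+L'\le k.$$
By (3.2), $\log\det A\le k(L'+17)=kL$.

*Part (i): the estimate.* Let $\sigma=|I_-\setminus U|\le1/4$. By (A.6), the complement of $U$ in $[0,1]$ has measure at most $1/4+2/L^2$. Hence
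$$|U\cap[0,1/2]|\ge1/8,\qquad|U\cap I_+|\ge\sigma-2/L^2.$$
After removing part of $U\cap I_+$ if necessary, we may also assume $|U\cap I_+|\le\sigma$.

The function $1/\nu$ decreases with the distance to $3/4$. Therefore
$$\int_{U\cap I_-}\frac{du}\nu\ge\log\frac{1/4+\tau}{\sigma+\tau},\qquad\int_{U\cap I_+}\frac{du}\nu\le\log\frac{\sigma+\tau}\tau.$$
Also $|U\cap(I_-\cup I_+)|\ge1/4-2/L^2$. Integrating $\xi'/2$ over this set gives, for an absolute constant $c_1>0$,
$$e^{|K|/2}\ge c_1\,\Delta^{1/4}\,\frac\tau{(\sigma+\tau)^2}.\tag{A.7}$$

The interval $J_0=[0,4]=\xi([0,1/2])$ satisfies $|K\cap J_0|\ge1$. We distinguish two cases.

- If $\sigma\le\tau$, the last factor in (A.7) is at least $1/(4\tau)=\sqrt L/4$. Theorem 3.1 with $h=0$ gives the claim.

- If $\sigma>\tau$, let $J_1=\xi(I_+)$. Then $|K\cap J_1|\ge L(\tau-2/L^2)\ge1$ and $g_1\ge L\sigma$. Consequently,
$$\frac\tau{(\sigma+\tau)^2}\Big(1+\frac{g_1}7\Big)\ge\frac\tau{4\sigma^2}\cdot\frac{L\sigma}7=\frac{\sqrt L}{28\sigma}\ge\frac{\sqrt L}7.$$
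Theorem 3.1 with $h=1$ gives the claim.

*Part (ii).* Let $R=[3/4-1/L,\,3/4]$ and $\xi'=1+LL'\,\mathbf 1_R$. Then
$$\int_0^1\xi(u)\,du\le\frac12+L'\Big(\frac14+\frac1L\Big)\le\frac{L'+6}4,\qquad\xi(1)=1+L'\le k.$$
By (3.2), $\log\det A\le kL$.

Every subinterval of $[0,1]$ of length $3/4$ contains $R$, up to endpoints. Lemma 3.3 and (A.6) therefore give $|R\setminus U|\le2/L^2$. It follows that
$$|K|\ge LL'\big(1/L-2/L^2\big)\ge L-19.$$
Theorem 3.1 with $h=0$ completes the proof. ∎
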